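# Every Stable Adaptive Learning Algorithm with Fading Memory Is a Mirror Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which online training rules can guarantee bounded weights and vanishing errors on every noiseless linear regression stream. The standard sufficient condition is that the rule decreases a Bregman divergence to the target. We prove the converse for smooth learners with at least three weights and arbitrary internal memory, provided that the memory fades when the input is switched off. Every such stable learner has one convex potential with two exact properties. No noiseless data increase the divergence to the target above its initial value, and on arbitrary data the displacement in mirror coordinates lies in the span of the inputs. For rules without memory, this gives a complete classification. We then show that a learner with independent nodes, fading memory and bounded weights is a least mean squares method with a fixed preconditioner. Hence block-diagonal Kalman training with covariance forgetting, Adam and RMSprop have unbounded weights on some noiseless stream, for all hyperparameters. Finally, we find the order of the process noise at which the decoupled Kalman filter can diverge on independent, identically distributed inputs.

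## I. Introduction

### A. Preliminaries

The extended Kalman filter (EKF) is an accurate method for training recurrent networks online, but its covariance matrix is too large for many applications. The usual remedy keeps one diagonal block per neural node. This gives the decoupled EKF (DEKF) [2] and the independent EKF (IEKF) [3].

Vural, Ergüt and Kozat [1] sought a guarantee for such a method that needs no statistical model of the data. Their guarantee has two parts: the weights stay bounded, and the errors approach an interval determined by the residual of the linearized model. If the model is exactly linear and there is no noise, such a guarantee should give bounded weights and errors that tend to zero. We call this property *stability*.

In this paper, we ask which algorithms are stable. Least mean squares (LMS), mirror descent and the full Kalman filter are. One might expect many other stable designs, since a learner may store any statistic and react to it nonlinearly. We show instead that, once memory fades, stability forces the geometry of mirror descent. The full Kalman filter respects this geometry. Its block-diagonal approximations do not.

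### B. Prior Art and Comparison

That Bregman monotonicity implies convergence is classical [5]–[8]. Srebro, Sridharan and Tewari [9] show that some mirror descent method attains nearly optimal regret in a broad class of problems, which does not restrict other algorithms. Known characterizations start from structural axioms. Examples are locality and transitivity of projections [10], invariance to the order of the data [11], and rotation invariance, which keeps predictors in the span of the data [13]. Gunasekar, Woodworth and Srebro [12] determine when a given Riemannian metric yields mirror descent. To our knowledge, no earlier work derives the potential from convergence.

On the negative side, Sethares and coauthors [14], [15] show that memoryless nonlinearities applied to the LMS regressor can cause instability. Counterexamples for Adam [16]–[18] are specific to that family and use linear or nonconvex component losses. Our results cover general nonlinear rules with memory and use only consistent linear equations. For decoupled filters, [1] and [4] give sufficient conditions that assume a bound on the effect of decoupling.

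Three ideas in the proofs are classical. Deriving integrability from the inaccessibility of nearby states is Carathéodory's argument in thermodynamics [19]. Lemma 2 is a Möbius net argument, and dimension three enters as it does in Kakutani's characterization of Euclidean norms [20]. We also use the Chow–Rashevskii theorem [21].

### C. Contributions

1. We prove that every stable learner with fading memory is Bregman monotone and stays in the span of its inputs in mirror coordinates (Theorem 1). This holds exactly, for errors of any size and data of any length.
2. We classify the stable rules without memory (Corollary 1).
3. For learners driven only by inputs and errors, we derive the span property from bounded weights alone. With independent nodes, only LMS-type rules remain (Theorem 2 and Corollary 2).
4. We find the stability threshold of the standard DEKF on random inputs, up to constant factors (Theorem 3).

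### D. Organization of the Paper

Section II defines the learners, and Section III recalls the Kalman algorithms. Section IV states the characterization. Section V treats random inputs, and Section VI concludes. The main proofs are in the appendices.

## II. Model and Problem Description

Vectors are columns, $\|\cdot\|$ is the Euclidean or spectral norm, and $\succeq$ is the semidefinite order. There are $d\ge3$ weights. They are partitioned into $p\ge2$ nodes, and $\operatorname{blk}M$ is the corresponding block-diagonal part of $M$.

At time $t$, the learner holds weights $\theta_t\in\mathbb R^d$ and an internal state $s_t$ in an arbitrary metric space. It receives an input $x_t$ with $\|x_t\|\le1$ and a label $y_t$. It then makes the error $e_t=y_t-x_t^T\theta_t$ and updates
$$(\theta_{t+1},s_{t+1})=F(\theta_t,s_t,x_t,y_t).$$
Data are *noiseless* with target $\theta^*$ if $y_t=x_t^T\theta^*$. Then $e_t=x_t^T\chi_t$, where $\chi_t=\theta^*-\theta_t$. This is the error model of [1], with $x_t^T$ as the Jacobian and with zero Taylor remainder.

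We use three assumptions.

**(A1) Continuity.** $F$ is continuous.

**(A2) Fading memory.** There is a *rest state* $s_\circ$ with the following property. From any $(\theta,s)$, repeating the *silent sample* $(x,y)=(0,0)$ makes the learner converge to a limit $(\bar\theta(\theta,s),s_\circ)$, and $\bar\theta$ is continuous.

We call $\bar\theta$ the *settled weights*. They differ from $\theta$ only for methods, such as momentum, that keep moving during silence. A *block* $h$ is a finite sequence of samples. We write $T_h(\theta)$ for the settled weights after running $h$ from $(\theta,s_\circ)$.

**(A3) Smooth response to small errors.** For a single sample,
$$T_{(x,\;x^T\theta+e)}(\theta)=\theta+eK(\theta,x)+o(e)\qquad(e\to0),$$
locally uniformly on $\mathbb R^d\times\{\|x\|<1\}$. Here $K$ is smooth, and $x^TK(\theta,x)>0$ for $x\ne0$.

The learner is *stable* if, on every noiseless stream and from every $(\theta_1,s_\circ)$, the weights are bounded and $e_t\to0$. No rate or uniform bound is required.

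For a smooth $\psi:\mathbb R^d\to\mathbb R$, the Bregman divergence is
$$D_\psi(\theta^*,\theta)=\psi(\theta^*)-\psi(\theta)-\nabla\psi(\theta)^T(\theta^*-\theta).$$
We call $\psi$ *admissible* if $\nabla^2\psi\succ0$ and all the sets $\{\theta:D_\psi(\theta^*,\theta)\le D_\psi(\theta^*,\theta_1)\}$ are compact.

## III. EKF-Based Adaptive Training Algorithms

Let $r>0$, start from $P=p_0I$ with $p_0>0$, and put $\nu=r+x^TPx$. On our model, the EKF is
$$\theta'=\theta+Px\,e/\nu,\qquad P^+=P-Pxx^TP/\nu .$$
The DEKF replaces $P^+$ by $\operatorname{blk}P^+$. The IEKF also replaces $\nu$, in node $i$, by $r+x_i^TP_ix_i$.

Process noise is then added in one of two ways:
$$P'=\rho P^++(1-\rho)p_0I,\qquad 0<\rho<1, \tag{1}$$
$$P'=P^++qI,\qquad q>0. \tag{2}$$
Rule (1) keeps $P\preceq p_0I$, so the covariance is bounded, as [1] requires. With it, all three filters satisfy (A1)–(A3). Rule (2) is treated in Section V.

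The full EKF with (1) is stable, because each step lowers $\chi^TP^{-1}\chi$ by at least $e^2/\nu$.

**Remark 1.** The residual bound assumed in [1] includes the errors of all other nodes, so it can fail even on noiseless linear data. For scalar outputs, the choice $r_i=3x_i^TP_ix_i$ in [1] makes each node remove a quarter of the error. If an input with $p$ nonzero blocks is repeated, each update multiplies the error by $1-p/4$. For $p>8$, an error outside the dead zone grows geometrically. The results below ask whether a different rule could succeed.

## IV. Characterization of Stable Algorithms

### A. General Learners

**Theorem 1.** *Every stable learner satisfying (A1)–(A3) has an admissible $\psi$ with the following properties.*

1. *For all $\theta$ and $\theta^*$, and every noiseless block $h$ with target $\theta^*$,*
$$D_\psi(\theta^*,T_h(\theta))\le D_\psi(\theta^*,\theta). \tag{3}$$
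2. *For all $\theta$, and every block $h$ with inputs $x_1,\dots,x_m$ and arbitrary labels,*
$$\nabla\psi(T_h(\theta))-\nabla\psi(\theta)\in\operatorname{span}\{x_1,\dots,x_m\}. \tag{4}$$

*Proof.* See Appendix A. ∎

Equations (3) and (4) are the sense in which the learner is a mirror descent method. Its memory may choose the coefficients of past inputs, as the full EKF does with $\psi=\|\theta\|^2/2$, but it cannot add new directions. In particular, if the settled weights converge to a solution of the data, (4) shows that this solution is the Bregman projection of $\theta_1$ onto the solution set.

A learner is *memoryless* if it has no internal state and the silent sample leaves it unchanged.

**Corollary 1.** *Let a memoryless rule $\theta\mapsto\theta'$ satisfy (A1) and (A3) and be differentiable in $\theta$. It is stable if and only if there is an admissible $\psi$ such that every update with $x\neq0$ has the form*
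$$\nabla\psi(\theta')=\nabla\psi(\theta)+\gamma x,$$
*where $\gamma=0$ when $e=0$, and $D_\psi(\theta,\theta')<\gamma e$ when $e\ne0$.*

*If a stable rule is also linear in the error, so that $\theta'=\theta+eK(\theta,x)$, then $\psi$ is quadratic.*

*Proof.* See Appendix A. ∎

For $\psi=\|\theta\|^2/2$, the condition is the familiar step-size range $(0,2)$ of normalized LMS. The last statement shows that agreeing with mirror descent to first order is not enough. Natural gradient descent is unstable at every step size unless its metric is constant up to a scalar factor.

**Remark 2.** Both $d\ge3$ and (A2) are needed. In the plane, damped projection onto the solution line in a smooth, strictly convex, non-Euclidean norm is stable but violates (4). Without (A2), a stable learner could change its metric once and keep the new one forever.

### B. Decoupled Learners

A learner is *error-driven* if $\theta_{t+1}-\theta_t$ and $s_{t+1}$ depend only on $(s_t,x_t,e_t)$. The filters of Section III, Adam and RMSprop are of this kind. For such learners we can drop smoothness and the requirement $e_t\to0$.

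A *pattern* is a list of inputs $X=[x_1,\dots,x_m]$ with $\|x_t\|<1$, together with errors $e=(e_1,\dots,e_m)$. Let $\Delta(X,e)$ be the change in the settled weights when the pattern is run from rest. The learner is *responsive* if, for each $x\neq0$, some pattern with inputs in $\mathbb Rx$ has $x^T\Delta>0$.

It has *independent nodes* if each node has its own internal state and is updated using only that state, its own block of $x_t$, and $e_t$.

**Theorem 2.** *Let a responsive error-driven learner satisfy (A2) and be continuous in $(s,x)$ for each fixed $e$. Suppose its weights are bounded on every noiseless stream, from every $(\theta_1,s_\circ)$. Then there is a symmetric $A\succ0$ with the following properties.*

1. *Every pattern satisfies $A\Delta(X,e)\in\operatorname{span}\{x_1,\dots,x_m\}$.*
2. *If the nodes are independent, then*
$$\Delta(X,e)=A^{-1}\sum_{t=1}^m c_t(e)\,x_t ,$$
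*where the scalars $c_t(e)$ do not depend on the inputs.*
3. *Suppose each update is a scalar multiple of $P_tx_t$, where $P_t\succ0$ is a block-diagonal function of $s_t$. Suppose also that, for every state and nonzero input, some error makes this scalar nonzero. Then, along any pattern run from rest, $P_t$ is a scalar multiple of $P_1$ as long as the span of the earlier inputs contains no nonzero vector supported on one node.*

*Proof.* See Appendix B. ∎

By the second statement, independent nodes can use no curvature information. The third statement allows arbitrary communication between nodes. Since no continuity in $e$ is assumed, hard dead zones are covered.

**Corollary 2.** *Each of the following has unbounded weights on some noiseless stream, from suitable initial weights:*

1. *the DEKF and the IEKF with (1), for all $r,p_0,\rho$, with or without a dead zone that skips the measurement update when $|e|$ is small;*
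2. *Adam and RMSprop, for every constant step size $\eta>0$, all $\beta_1,\beta_2\in[0,1)$, and every stabilizer $\epsilon>0$.*

*Proof.* These learners satisfy all hypotheses of Theorem 2 other than boundedness. In the DEKF, one input with two nonzero blocks and a large error changes the shape of $P$, contrary to statement 3. In the IEKF, one sample with a large error moves node $i$ by $p_0x_ie/(r+p_0\|x_i\|^2)$. In Adam, it moves coordinate $j$ in total by
$$\eta\sum_{k\ge0}\frac{(1-\beta_1)\beta_1^k\,x_je}{\sqrt{(1-\beta_2)\beta_2^k}\,|x_je|+\epsilon},$$
since bias correction has disappeared in the rest state. RMSprop is the case $\beta_1=0$. Neither expression is linear in $x$, contrary to statement 2. ∎

## V. Behavior on Random Data

The streams above are adversarial. We now consider the standard DEKF, with rule (2) and $r=1$, on noiseless data with independent, identically distributed inputs.

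Let $\Sigma=\mathbb E\,xx^T$, and assume $\operatorname{blk}\Sigma\succeq\mu I$ with $\mu>0$. Let $\lambda\in[0,1]$ be the largest number such that $\Sigma\succeq\lambda\operatorname{blk}\Sigma$. A small $\lambda$ means that different nodes are nearly redundant.

**Theorem 3.** *Fix $d$, the nodes and $0<\mu\le1/(25d)$. There are $C,c,q_0>0$ with the following properties.*

1. *If $\lambda\ge Cq$, then $\chi_t\to0$ exponentially, almost surely.*
2. *For every $0<q\le q_0$, there is a finitely supported input distribution with $\lambda\ge cq$ such that, for an open set of initial weights,*
$$\liminf_{t\to\infty}t^{-1}\log\|\chi_t\|\ge cq^{3/2}\quad\text{almost surely.}$$

*Proof.* See Appendix C. ∎

The threshold is therefore $q\asymp\lambda$. The full Kalman filter has no such threshold [22]. Multiplying the inputs by $a$ is equivalent to multiplying $P$ and $q$ by $a^2$. Hence for *every* $q>0$, some input distribution with nonsingular covariance makes the DEKF diverge.

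## VI. Conclusion

For learners with fading memory, convergence on all noiseless linear streams forces a Bregman potential. Independent nodes cannot adapt to curvature and also keep their weights bounded. A guarantee for such a method must therefore restrict the data, as Theorem 3 does.

These results constrain any analysis that treats the network Jacobian as an arbitrary bounded sequence. We do not claim that a particular network generates the unstable streams, or that the divergence is fast. Learners whose memory never fades, including AdaGrad and the algorithm of [1], lie outside Theorems 1 and 2.

## Appendix A

Fix a target $\theta^*$. A *chain* from $\theta$ is a finite list of noiseless blocks $h_1,\dots,h_k$. Its endpoint is $T_{h_k}\circ\dots\circ T_{h_1}(\theta)$, and its errors are those made when each block is run from rest. Both are continuous in $\theta$.

Write $\theta\rightsquigarrow\theta'$ if chains from $\theta$ end arbitrarily close to $\theta'$. By continuity, this relation is transitive.

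**Lemma 1.** *Let $O\subset\mathbb R^d$ be open and nonempty. The learner is unstable in either of the following cases.*

*(a) From every $\theta\in O$, there are chains ending at points of $O$ of arbitrarily large norm.*

*(b) From every $\theta\in O$, some chain ends in $O$ and contains an error larger than $\delta(\theta)$ in absolute value, where $\delta$ has a positive lower bound on each bounded subset of $O$.*

*Proof.* Suppose the current settled weights are $\theta\in O$. Present the blocks of a chain, each preceded by a long silence. By (A1) and (A2), the errors and the final settled weights can be made arbitrarily close to those of the chain. The settled weights then lie in $O$ again, so we can repeat forever.

Make the first silence of each round long enough to bring the actual weights within distance one of the settled weights. In case (a), suitable chains make the weights unbounded. In case (b), either the weights are unbounded or the errors do not tend to zero. ∎

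**Lemma 2.** *Let $E(n)=E(-n)$ be a hyperplane through the origin that depends continuously on the unit vector $n$, with $n\notin E(n)$. Suppose that, for each $x\ne0$, the hyperplanes $E(n)$ with $n\perp x$ share a nonzero vector. Then there is a matrix $A$ such that, for all $n$,*
$$n^TAn>0,\qquad E(n)=\{v:n^TAv=0\}.$$

*Proof.* Let $\ell(n)$ be the unit normal of $E(n)$ with $n^T\ell(n)>0$. This map is continuous and odd. It is homotopic to the identity, and hence onto. It induces a continuous surjection of projective space that sends each hyperplane into a hyperplane.

Choose $d+1$ points in general position whose images are also in general position. This can be done one point at a time, since the preimage of the complement of finitely many hyperplanes is open and nonempty. Compose with projective maps on both sides. We may then assume that, in an affine chart $\mathbb R^{d-1}$, the map fixes the origin, the point $(1,\dots,1)$, and the points at infinity of the axes.

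A hyperplane spanned by fixed points is invariant. A point that is the whole intersection of invariant hyperplanes is fixed. Thus every coordinate hyperplane through a fixed point is invariant, and the vertices of the unit cube are fixed. Since $d-1\ge2$, the center of the cube is the intersection of its diagonal hyperplanes, so it is fixed. The vertices of the half-size cubes are then fixed as well.

By induction and continuity, the whole cube is fixed. Every hyperplane meeting its interior is therefore invariant, and every point is an intersection of such hyperplanes. So the map is the identity.

It follows that $\ell(n)$ is parallel to $A^Tn$ for an invertible $A$. The form $n^TAn$ never vanishes, and we choose the sign of $A$ to make it positive. ∎

**Proof of Theorem 1.** Define
$$E(\theta,n)=\operatorname{span}\{K(\theta,x):x\perp n,\ \|x\|<1\}.$$
For $\theta\ne\theta^*$, let $\chi=\theta^*-\theta$, and let $\Pi_\chi$ be the orthogonal projection onto $\chi^\perp$. For $\|v\|<1$, define the smooth vector field $Y_v(\theta)=K(\theta,\Pi_\chi v)$. These fields span $E(\theta,\chi/\|\chi\|)$.

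For small $e$ of either sign, the noiseless sample with input
$$\Pi_\chi v+e\chi/\|\chi\|^2$$
has error $e$. By (A3), it moves the weights by $eY_v(\theta)+o(e)$, uniformly on compact sets avoiding $\theta^*$. By the convergence of Euler's method, $\theta\rightsquigarrow\theta'$ for every $\theta'$ in the *orbit* of $\theta$. The orbit is the set reached by following the fields $Y_v$ forward or backward in time.

We call the sample with $v=0$ a *kick*. It makes an error $e$ and moves the weights by $O(e)$.

*Step 1: The fields span an involutive hyperplane field.* Suppose an orbit contains a nonempty open set $O$. Choose $\theta_0\in O$ and a kick with nonzero error that ends in $O$. The same sample works near $\theta_0$, and $\theta\rightsquigarrow\theta_0$ for all $\theta\in O$. Lemma 1(b) then contradicts stability.

The Chow–Rashevskii theorem [21, Ch. 5] states that if smooth vector fields and their iterated Lie brackets span $\mathbb R^d$ at a point, then the orbit of that point contains a neighborhood of it. Hence, at every point, the $Y_v$ and their brackets lie in a hyperplane.

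Since $x^TK(\theta,x)>0$, no nonzero $x\perp n$ is orthogonal to $E(\theta,n)$. So $E(\theta,n)$ projects onto all of $n^\perp$. As the target is arbitrary, every $E(\theta,n)$ is a hyperplane not containing $n$. Moreover, $E(\theta,\chi/\|\chi\|)$ contains the brackets.

*Step 2: The gain direction is linear in the input.* Locally, $E(\theta,n)$ has a basis that is continuous in $n$. It contains $K(\theta,x)$ whenever $n\perp x$. Lemma 2 gives $A(\theta)$ such that
$$E(\theta,n)=\{v:n^TA(\theta)v=0\}.$$
Thus $A(\theta)K(\theta,x)$ is a multiple of $x$. For $x\neq0$, taking the inner product with $K$ shows that the multiple is positive.

We can choose $A$ smoothly. Let $x_1,\dots,x_d$ be the coordinate vectors divided by $2d$, and let $x_0$ be their sum. Write $K(\theta,x_0)=\sum_jc_j(\theta)K(\theta,x_j)$. The matrix with columns $c_j(\theta)K(\theta,x_j)$ is smooth and is a positive multiple of $A(\theta)^{-1}$.

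*Step 3: $A$ is a multiple of a Hessian.* The one-forms $\alpha_j=\sum_kA_{jk}\,\mathrm d\theta_k$ form a basis at each point. Put $c=\theta-\theta^*$ and $\omega=\sum_jc_j\alpha_j$. The kernel of $\omega$ is the hyperplane field of Step 1, so $\omega\wedge\mathrm d\omega=0$. Also,
$$\mathrm d\omega=\sigma+\sum_jc_j\,\mathrm d\alpha_j,\qquad \sigma=\sum_j\mathrm d\theta_j\wedge\alpha_j .$$
At a fixed $\theta$, the vector $c$ is arbitrary, because $\theta^*$ is. The linear and quadratic terms in $c$ therefore vanish separately:
$$\alpha_j\wedge\sigma=0,\qquad \alpha_i\wedge\mathrm d\alpha_j+\alpha_j\wedge\mathrm d\alpha_i=0. \tag{5}$$
For $d\ge3$, a two-form whose wedge product with every $\alpha_j$ vanishes is zero. Hence $\sigma=0$. This says that $A$ is symmetric, and so $A\succ0$.

Taking $i=j$ in (5) gives $\mathrm d\alpha_j=\beta_j\wedge\alpha_j$ for one-forms $\beta_j$. For $i\ne j$, (5) becomes $(\beta_i-\beta_j)\wedge\alpha_i\wedge\alpha_j=0$. So the $\alpha_k$-coefficient of $\beta_j$ is the same for all $j\ne k$. These coefficients define one smooth form $\beta$ with
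$$\mathrm d\alpha_j=\beta\wedge\alpha_j\quad\text{for all }j.$$
Differentiating gives $\mathrm d\beta\wedge\alpha_j=0$ for all $j$. Hence $\mathrm d\beta=0$, and $\beta=\mathrm dg$ on $\mathbb R^d$.

Each $\exp(-g)\alpha_j$ is now closed. The symmetric matrix $\exp(-g)A$ is therefore a Jacobian, and so it equals $\nabla^2\psi$ for a smooth $\psi$. This $\psi$ does not depend on the target.

*Step 4: $\psi$ is admissible.* Put $V(\theta)=D_\psi(\theta^*,\theta)$. Then $\nabla V=\nabla^2\psi(\theta)(\theta-\theta^*)$. So $V$ has positive derivative along every ray from $\theta^*$, and the $Y_v$ span the tangent spaces of its level sets. The orbits are exactly the connected components of these level sets.

Let $b_\infty$ be the infimum, over rays, of the supremum of $V$ on the ray. Suppose $O=\{V>b_\infty\}$ is nonempty. A level set in $O$ is a radial graph over a proper open subset of the sphere. Its radius tends to infinity at the boundary of that subset, since a finite limit would put the boundary direction in the subset. Every orbit in $O$ is then unbounded, and Lemma 1(a) contradicts stability.

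Hence $V\le b_\infty$ everywhere, and strict increase along rays gives $V<b_\infty$. Every attained positive level is therefore attained on every ray. Each such level set is a compact radial graph over the whole sphere and is a single orbit. In particular, $\psi$ is admissible.

*Step 5: Monotonicity.* Let $\theta_0\neq\theta^*$ and $b=V(\theta_0)$. We claim that the following is impossible.

> (∗) There are $\delta_0>0$ and an open segment $J$, starting at $\theta_0$ and pointing away from $\theta^*$, such that from each point of $J$ some chain ends in $\{V>b\}$ and contains an error larger than $\delta_0$ in absolute value.

Suppose (∗) holds. Put $O=\{V>b\}$, and let $(b,b')$ be the levels met by $J$. A point with level in $(b,b')$ satisfies $\theta\rightsquigarrow\theta'$ for some $\theta'\in J$, by Step 4. It can then follow the chain given by (∗). A point with $V\ge b'$ can take a kick that stays in $O$, and the size of this kick can be chosen uniformly on bounded sets. Lemma 1(b) contradicts stability, which proves the claim.

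Now suppose $V(T_h(\theta_0))>V(\theta_0)$ for a noiseless block $h$. By continuity, we may assume $\theta_0\ne\theta^*$. Append a kick with nonzero error that keeps $V$ above $V(\theta_0)$. The resulting chain works from all points near $\theta_0$, which gives (∗). This proves (3).

*Step 6: The span property.* We use the three-point identity
$$D_\psi(\theta^*,\theta')-D_\psi(\theta^*,\theta)=D_\psi(\theta,\theta')-(\nabla\psi(\theta')-\nabla\psi(\theta))^T(\theta^*-\theta). \tag{6}$$
Let $h$ have arbitrary labels. By continuity, we may assume $\|x_t\|<1$. Let $n$ be a unit vector orthogonal to all its inputs.

Replace $x_t$ by $x_t+(y_t/R)n$. For large $|R|$, this gives a noiseless block $h_R$ with target $Rn$, and $T_{h_R}(\theta)\to T_h(\theta)$. By (3) and (6),
$$R\,n^T\big(\nabla\psi(T_{h_R}(\theta))-\nabla\psi(\theta)\big)\ge-O(1).$$
Letting $R\to+\infty$ and $R\to-\infty$ proves (4). ∎

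**Proof of Corollary 1.** Suppose the rule is stable. Equation (4) gives $\gamma$. If $e=0$, then (3) with $\theta^*=\theta$ gives $\theta'=\theta$.

If $e\ne0$, choose a target consistent with the sample. By (6) and (3),
$$V(\theta')-V(\theta)=D_\psi(\theta,\theta')-\gamma e\le0 .$$
Suppose equality holds at $\theta_0$. With the sample fixed, $V(\theta')-V(\theta)$ is maximal at $\theta_0$, so its gradient vanishes there. But $V$ has positive derivative along the outward ray. Hence $V(\theta')>V(\theta_0)$ for $\theta$ just beyond $\theta_0$ on that ray, and the error there is close to $e$. This is (∗), so the inequality is strict.

Conversely, under the stated condition $V$ is nonincreasing, so the weights stay in a compact set. On the compact set of pairs $(\theta,x)$ with weights in this set and $|e|\ge\delta$, the decrease of $V$ has a positive minimum. Only finitely many steps can have $|e|\ge\delta$.

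Finally, let $\theta'=\theta+eK(\theta,x)$. Differentiating (4) once and twice in $e$ shows that $\nabla^2\psi\,K$ and $\nabla^3\psi[K,K,\cdot]$ are multiples of $x$. Thus $\nabla^3\psi[v,v,\cdot]$ is a multiple of $\nabla^2\psi\,v$ for every $v$. The cubic form $\nabla^3\psi[v,v,v]$ is then constant on the ellipsoid $v^T\nabla^2\psi\,v=1$. It is odd, so it is zero. ∎

## Appendix B

**Proof of Theorem 2.** Take $\theta^*=0$. For a unit vector $n$, let $C(n)=C(-n)$ be the convex cone generated by the displacements of patterns with inputs in $n^\perp$.

*Step 1: Far from the target, noiseless data imitate any such pattern.* Fix a pattern with inputs in $n^\perp$. At its $t$-th step, present
$$\tilde x_t=x_t-(e_t+x_t^T\theta_t)\,\theta_t/\|\theta_t\|^2$$
with label zero. The error is exactly $e_t$.

Let the starting state satisfy $s\to s_\circ$, $\|\theta\|\to\infty$ and $\theta/\|\theta\|\to n$. By induction on $t$, the updates stay bounded and $\tilde x_t\to x_t$. The change in the settled weights therefore tends to $\Delta(X,e)$. A preliminary silence brings $s$ as close to $s_\circ$ as needed without changing the settled weights.

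*Step 2: A divergence criterion.* Let $M$ be symmetric, and let $\Gamma$ be a connected component of $\{\theta:\theta^TM\theta>0\}$. The following is impossible.

> (∗∗) For every unit $n$ in the closure of $\Gamma$, some $v\in C(n)$ has $n^TMv>0$.

Suppose (∗∗) holds. We may take each $v$ to be a single displacement. By Step 1 and compactness, there are $c,L,R>0$ such that any settled weights $\bar\theta\in\Gamma$ with $\|\bar\theta\|\ge R$ can be moved by some $v$ with
$$\|v\|\le L,\qquad \bar\theta^TMv\ge c\|\bar\theta\|.$$
After enlarging $R$, the quadratic form has derivative at least one along $\bar\theta+tv$, $0\le t\le1$. So this segment stays in $\Gamma$. Starting with $\bar\theta^TM\bar\theta\ge\|M\|R^2$, we can repeat forever, and the weights are unbounded.

*Step 3: Each $C(n)$ is a hyperplane.* By responsiveness, the projection of $C(n)$ onto $n^\perp$ lies in no closed half-space of $n^\perp$. Hence it is all of $n^\perp$. If the projection is injective on $C(n)$, then $C(n)$ is the graph of a linear function on $n^\perp$, as required.

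Suppose it is not injective on $C(n_0)$. Take two elements with the same projection, and add to each an element with the opposite projection. This shows that $C(n_0)$ contains $n_0$ or $-n_0$. We may assume that it contains $n_0$. By surjectivity, for any $w$ it contains $w+tn_0$ for large $t$. So $n_0$ is an interior point.

Displacements vary continuously when the inputs are projected onto a nearby hyperplane. Hence $n_0\in C(n)$ for all $n$ near $n_0$. For large $k$, the matrix $M=n_0n_0^T-k(I-n_0n_0^T)$ and the component containing $n_0$ satisfy (∗∗) with $v=n_0$. This is a contradiction.

The hyperplanes $C(n)$ vary continuously, by the same continuity of displacements. Responsiveness supplies the common vectors required in Lemma 2. Hence $C(n)=\{v:n^TAv=0\}$, with $n^TAn>0$.

*Step 4: $A$ is symmetric.* Otherwise, some $2\times2$ principal submatrix $A_0$ is not symmetric. Let $S_0\succ0$ be its symmetric part, and put $M_k=S_0\oplus(-kI)$.

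Since (∗∗) fails, there are unit vectors $n_k$ and scalars $\mu_k$ with
$$n_k^TM_kn_k\ge0,\qquad M_kn_k=\mu_kA^Tn_k .$$
The part of $n_k$ outside the two coordinates is $O(k^{-1/2})$, and $\mu_k=n_k^TM_kn_k/n_k^TAn_k$ is bounded. A limit point gives $S_0n=\mu A_0^Tn$ with $n\in\mathbb R^2$ a unit vector. Multiplying by $n^T$ gives $\mu=1$. Then $(A_0-A_0^T)n=0$, which is impossible for a nonzero skew $2\times2$ matrix.

Thus $A$ is symmetric and positive definite. We have $n^TA\Delta=0$ for every $n$ orthogonal to the inputs, which is statement 1.

*Step 5: Independent nodes.* Statement 1 with $X=0$ shows that a node whose inputs are zero has zero displacement. Apply responsiveness to inputs supported on one node. It follows that $A^{-1}$, and hence $A$, is block diagonal.

Fix $e$. Let $\rho_j$ be row $j$ of $X$, and put $f_j=(A\Delta)_j$. Then $f_j$ depends only on the rows in the node of $j$. By statement 1, every linear relation among the $\rho_j$ also holds among the $f_j$.

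Let $\phi_k(\rho)$ be the value of $f_k$ when row $k$ equals $\rho$ and all other rows vanish. Given $X$ and $j$, choose $k$ in another node. Keep the rows in the node of $j$, set row $k$ to $a\rho_j$, and set the others to zero. This gives
$$f_j(X)=\phi_k(a\rho_j)/a\quad\text{for all small }a\neq0 .$$
So $\Phi_k(\rho)=\lim_{a\to0}\phi_k(a\rho)/a$ exists and is homogeneous, and $f_j(X)=\Phi_k(\rho_j)$. In particular, $\Phi_j=\Phi_k$ whenever $j$ and $k$ lie in different nodes. All these functions therefore equal one function $\Phi$.

Using three small rows $\rho$, $\rho'$ and $\rho+\rho'$ shows that $\Phi$ is additive. Hence it is linear, which is statement 2.

*Step 6: Block-diagonal gains.* Here silence does not move the weights, so each update is a difference of two displacements. Let $\mathcal S$ be the span of the earlier inputs. Statement 1 gives $AP_tx\in\mathcal S+\mathbb Rx$ for every $x$.

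At $t=1$, this makes $AP_1$ scalar. In general, $P_1^{-1}P_t$ preserves $\mathcal S$ and acts on $\mathbb R^d/\mathcal S$ as a scalar $c$. Every column of $P_1^{-1}P_t-cI$ lies in $\mathcal S$ and is supported on one node, so it is zero. ∎

## Appendix C

Primes denote the next step, and $\mathbb E$ is conditional on the past unless stated otherwise. Constants depend only on $d$, $\mu$ and any displayed index. We may assume $\varepsilon=\sqrt q\le1$. Put
$$S=(\operatorname{blk}\Sigma)^{1/2},\quad Q=P/\varepsilon,\quad \tau=1+\operatorname{Tr}Q,\quad Z=S^{1/2}QS^{1/2}-I,\quad z=\|Z\|_F .$$
The covariance recursion becomes
$$Q'=Q+\varepsilon I-\varepsilon\,Q\operatorname{blk}(xx^T)Q/\nu,\qquad \nu=1+\varepsilon x^TQx\le\tau. \tag{7}$$

Write $\langle f\rangle$ for a limit of $T^{-1}\sum_{t\le T}f_t$, along any subsequence on which the averages below converge. Our bounds do not depend on the subsequence. If an adapted process $f_t$ has bounded second moments, the martingale strong law and the Borel–Cantelli lemma give
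$$\langle\mathbb Ef'-f\rangle=0\quad\text{almost surely.} \tag{8}$$

**Lemma 3.** *All moments of $\tau_t$ are bounded in $t$. Almost surely, $\langle\tau^k\rangle\le C_k$ and $\langle z^4\rangle\le C\varepsilon^2$.*

*Proof.* We have $\mathbb E\|Qx\|^2=\operatorname{Tr}(Q^2S^2)\ge\mu(\tau-1)^2/d$. So (7) gives $\mathbb E\tau'\le(1-c\varepsilon)\tau+C\varepsilon$. Since $\tau'\le\tau+\varepsilon d$,
$$\mathbb E(\tau')^k\le(\tau+\varepsilon d)^{k-1}\,\mathbb E\tau'\le(1-c\varepsilon/2)\tau^k+C_k\varepsilon .$$
This bounds the moments, and (8) bounds the averages.

Next, $\|Z'-Z\|_F\le C\varepsilon\tau^2$, and
$$\mathbb EZ'-Z=\varepsilon\big(S-(I+Z)S(I+Z)\big)+O(\varepsilon^2\tau^3).$$
The trace inner product of the bracket with $Z$ is $-\operatorname{Tr}(SZ^2(2I+Z))$. Since $Z\succeq-I$, this is at most $-\sqrt\mu\,z^2$. Expanding the fourth power and using $z\le C\tau$ gives
$$\mathbb E(z')^4-z^4\le-4\sqrt\mu\,\varepsilon z^4+C\varepsilon^2\tau^4z^2+C\varepsilon^4\tau^8\le-c\varepsilon z^4+C\varepsilon^3\tau^8 .$$
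Now apply (8). ∎

**Proof of Theorem 3, statement 1.** Since $\lambda\le1$, a large constant in the hypothesis makes $\varepsilon$ as small as needed. Put
$$U=\chi^TS\chi,\qquad L=\chi^T\Sigma\chi,\qquad G=\|\Sigma\chi\|^2 .$$
Then $L\ge\lambda\mu U$ and $\lambda\mu L\le G\le L$.

The update is $\chi'=\chi-P\xi$, where $\xi=xx^T\chi/\nu$. It satisfies
$$\mathbb E\|\xi\|^2\le L,\qquad \|\mathbb E\xi-\Sigma\chi\|\le\|P\|\sqrt L,\qquad \chi^T\mathbb E\xi\ge L/(1+\|P\|).$$

Suppose $z\le1/2$. Then $\frac\varepsilon2I\preceq P\preceq C\varepsilon I\preceq I$. Using $SP=\varepsilon(I+S^{1/2}ZS^{-1/2})$, we obtain
$$\mathbb EU'-U\le-\varepsilon L+C\varepsilon z\|\chi\|(\sqrt G+\varepsilon\sqrt L)+C\varepsilon^2L,$$
$$\mathbb EL'-L\le-\varepsilon G+C\varepsilon^2L .$$
Let $V=U+\kappa L/\varepsilon$, with a small constant $\kappa>0$. Young's inequality gives
$$\mathbb EV'-V\le-\tfrac\varepsilon4L-\tfrac\kappa2G+C\varepsilon^2z^2\|\chi\|^2\le(-c\varepsilon\lambda+C\varepsilon^2z^2)V .$$

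If $z>1/2$, the triangle inequality gives $\mathbb EV'\le(1+C\varepsilon\tau)^2V$, and $\tau\le Cz^4$. In both cases,
$$\mathbb EV'\le V\exp(-c\varepsilon\lambda+C\varepsilon^2z^2+C\varepsilon z^4).$$
Dividing $V_t$ by the product of the preceding exponential factors gives a nonnegative supermartingale, which is almost surely bounded. By Lemma 3,
$$\limsup_{t\to\infty}t^{-1}\log V_t\le-c\varepsilon\lambda+C\varepsilon^3 .$$
This is negative when $\lambda/q$ is large enough. ∎

**Proof of Theorem 3, statement 2.** Let coordinates 1 and 2 lie in different nodes. On these coordinates, put
$$u=(\sigma_1,\sigma_2)=(1/5,2/5),\qquad w=(1,-1),\qquad h=\kappa\varepsilon,$$
where $0<\kappa\le1$ is chosen below.

The input is $x=b\tilde x$, where $\tilde x=u+h\phi w$. The pair $(b,\phi)$ equals $(2,1)$ with probability $1/8$ and $(1,-1)$ with probability $1/2$. With the remaining probability, $x$ is a uniformly chosen coordinate vector other than the first two, and we set $(b,\phi)=(0,0)$. Then
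$$\mathbb Eb^2=1,\qquad \mathbb Eb^2\phi=0,\qquad \mathbb Eb^4\phi=3/2 .$$
The leading $2\times2$ block of $\Sigma$ is $uu^T+h^2ww^T$, with determinant $9h^2/25$. So for small $\varepsilon$, we have $\|x\|\le1$, $\operatorname{blk}\Sigma\succeq I/(25d)$ and $\lambda\ge ch^2$. The matrix $P$ stays diagonal, and the first two coordinates evolve on their own.

*An invariant cone.* Put $a=w^T\chi$, and define $\omega$ by $(u+h\omega w)^T\chi=0$. Start with $a\ne0$ and $|\omega|<1$. Substitution in the update gives
$$a'=a(1+\zeta),\qquad \zeta=hb^2(\omega-\phi)\,w^TP\tilde x/\nu,$$
$$\phi-\omega'=\frac{\phi-\omega}{1+b^2\,\tilde x^TP(u+h\omega w)} .$$
For small $h$, both $\tilde x$ and $u+h\omega w$ have entries at least $1/10$. Hence $|\omega|\le1$ at all times, and $|\zeta|\le20h\le1/2$.

*The averages.* Let $\delta_i=\sigma_iQ_{ii}-1$ and $\gamma=\sigma_1+\sigma_2=3/5$. Lemma 3 gives $\langle\|\delta\|^4\rangle=O(\varepsilon^2)$. The recursions expand as
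$$\delta_i'-\delta_i=\varepsilon\sigma_i\big(1-b^2(1+\delta_i)^2\big)+O(\varepsilon^2\tau^3),$$
$$\omega'-\omega=\varepsilon b^2(\gamma+\sigma_1\delta_1+\sigma_2\delta_2)(\phi-\omega)+O(\varepsilon^2\tau^2).$$
All constants here are uniform in $\kappa$.

Applying (8) to $\omega^2$ gives $\gamma\langle\omega^2\rangle\le C\langle|\omega|\,\|\delta\|\rangle+C\varepsilon$. Hence $\langle\omega^2\rangle=O(\varepsilon)$. Next,
$$\mathbb E(\delta_i'\omega')-\delta_i\omega=-\varepsilon(2\sigma_i+\gamma)\delta_i\omega-\tfrac32\varepsilon^2\sigma_i\gamma+\mathcal R_i,$$
where
$$|\mathcal R_i|\le C\big(\varepsilon|\omega|\,\|\delta\|^2+\varepsilon^2\tau^3(|\omega|+\|\delta\|)+\varepsilon^3\tau^5\big).$$
By the Cauchy–Schwarz inequality, $\langle|\mathcal R_i|\rangle=O(\varepsilon^{5/2})$. So (8) gives
$$\langle(\delta_1-\delta_2)\omega\rangle=\tfrac32\gamma\varepsilon\left(\tfrac27-\tfrac15\right)+O(\varepsilon^{3/2})=\tfrac{27}{350}\varepsilon+O(\varepsilon^{3/2}).$$

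*The growth rate.* Since $w^TP\tilde x=\varepsilon(\delta_1-\delta_2)+O(\varepsilon h\tau)$,
$$\mathbb E\log(1+\zeta)\ge\varepsilon h(\delta_1-\delta_2)\omega-C\big(\varepsilon^2h\tau\|\delta\|+\varepsilon h^2\tau+\varepsilon^2h^2\tau^2\big).$$
The increments $\log(1+\zeta)$ are bounded. By the martingale strong law, almost surely,
$$\liminf_{t\to\infty}t^{-1}\log|a_t|\ge\varepsilon^3\left(\tfrac{27}{350}\kappa-C\kappa^2-C\sqrt\varepsilon\right).$$
Choose $\kappa$ small, and then $q_0$ small. The right side is then at least $cq^{3/2}$, while $\lambda\ge cq$. ∎
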